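\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Dl}{\underline{D}}
\newcommand{\Du}{\overline{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{Sharp Worst-Case Backoff in\\ Sequential Quantum Channel Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study sequential discrimination of two distinct finite-dimensional quantum channels whose max-divergences are finite in both directions. With $n$ channel uses on average, the optimal error exponents are known to be the regularized channel relative entropies. We determine the worst-case order of the next term. A single strategy brings both logarithmic error probabilities within $O(\sqrt n)$ of their first-order values, with a constant that depends only on bounds on the divergences. As a uniform bound this is optimal: for every large $n$ there is a pair of channels with a qubit input, depending on $n$, on which every strategy with type-I error at most $1/n$ loses $\Omega(\sqrt n)$, even with unlimited quantum memory. For a fixed pair with positive definite Choi matrices the loss is $O(n^{1/3})$, and an explicit pair of qubit measurements shows that this order is attained. In classical sequential testing the corresponding loss is bounded.
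\end{abstract}

\section{Introduction}

In a sequential test the data decide when the experiment ends. For two probability distributions, Wald's test~\cite{Wald,WW} uses $n$ samples on average and makes both error probabilities decay at their Stein exponents. On a finite alphabet it is also accurate to the next order: each logarithmic error probability differs from its first-order value by a bounded amount. This difference is called the \emph{backoff}. A test of fixed length typically has a backoff of order $\sqrt n$, even if only one error probability is required to be small.

Li, Hirche and Tomamichel~\cite{LHT} extended the first-order statement to two quantum channels $\cN_0,\cN_1$ with finite max-divergences. Write $D_0=D^\infty(\cN_0\|\cN_1)$ and $D_1=D^\infty(\cN_1\|\cN_0)$ for the regularized relative entropies. Their Theorem~3.2 shows that strategies which measure one block of uses at a time achieve error probabilities $\alpha,\beta$ with
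\begin{equation}\label{eq:first}
\log\frac1\alpha=nD_1-o(n),\qquad \log\frac1\beta=nD_0-o(n),
\end{equation}
and that they cannot do better. The proof gives no rate, because $D_0$ and $D_1$ are themselves limits over the block length.

In this work we replace $o(n)$ in~\eqref{eq:first} by terms of the optimal worst-case order.
\begin{itemize}
\item Under the hypothesis of~\cite{LHT}, both backoffs can be made $O(\sqrt n)$ at once (Theorem~\ref{thm:sqrt}). The constant depends only on an upper bound on the max-divergences and a positive lower bound on $D_0,D_1$. No better order holds with this uniformity, as we show with channels that depend on $n$ (Theorem~\ref{thm:sqrtlow}).
\item For a fixed pair with positive definite Choi matrices, both backoffs can be made $O(n^{1/3})$ (Theorem~\ref{thm:cube}). For one such pair of qubit measurements the backoff is $\Theta(n^{1/3})$ (Theorem~\ref{thm:cubelow}).
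\end{itemize}
The upper bounds use blocks of varying length, with only classical memory between blocks. The lower bounds concern $\beta$ and hold for all strategies with $\alpha\le1/n$, including those that use instruments and quantum memory. So the bounded backoff of Wald's test does not extend to quantum channels.

\paragraph*{Previous Results.}
Li and Tan~\cite{LT} computed the classical backoff under the expectation constraint, where it is of constant order, and under the probabilistic constraint, where it is of order $\sqrt n$. The sequential exponents for quantum states were found in~\cite{MV,LTT}. For channels, the Stein exponent with vanishing type-I error was identified in~\cite{WBHK,WaWi,FFRS}, and the strong converse exponent in~\cite{FF}.

It was conjectured in~\cite{LHT} that instruments and quantum memory do not improve on~\eqref{eq:first}, and the conjecture was reduced there to the continuity of the regularized R\'enyi channel divergence at order one. That continuity has since been proved by Gao, Ji and Liu~\cite{GJL}, Wang and Yang~\cite{WY}, Schmitt and Sutter~\cite{SS}, and Zhu and Wang~\cite{ZW}. The first-order problem is therefore settled. Xu and Fang~\cite{XF} obtained a modulus of continuity that is linear up to logarithmic factors, and used it to compute $D^\infty$ efficiently. One of our steps, inequality~\eqref{eq:op}, is an operator form of a linear modulus without such factors.

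We borrow several ideas. Our starting point is the variational formula for $D^\infty$ of Schmitt and Sutter~\cite{SS}. Comparing two dilations through an operator on the environment goes back to~\cite{BS} and is central in~\cite{GJL}. The register in Lemma~\ref{lem:block} is modelled on the coherent energy reservoirs of quantum thermodynamics~\cite{Aberg}. Differentiating an interpolation inequality at the boundary is the method of~\cite{Wilde,SBT}. Guessing, verifying and restarting is the scheme of Yamamoto and Itoh~\cite{YI}. The choice of nearby Kraus operators in the proof of Theorem~\ref{thm:cubelow} follows an idea from channel estimation~\cite{FI}.

\paragraph*{Outline.}
Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} constructs the strategies. Section~\ref{sec:general} proves the converse bounds for general strategies.

\section{Problem Formulation}\label{sec:problem}

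\subsection{Notation}
Logarithms are natural and $x_+=\max\{x,0\}$. The channels $\cN_0,\cN_1$ map $A$ to $B$. These systems and all reference systems $R$ are finite-dimensional. We omit identity factors and write $\cN^\dagger$ for the adjoint of $\cN$. Inner products are linear in the second argument. A channel is \emph{faithful} if its Choi matrix is positive definite. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Sequential Strategies}
Under the hypothesis $H_i$ the unknown channel is $\cN_i$. A \emph{strategy} starts from a state on $R_1A$. In round $k$ it sends $A$ through the channel and applies an instrument from $R_kB$ to $R_{k+1}A$ with outcomes $0$, $1$ and $*$. The outcome $*$ means that the experiment continues, and the outcome $i$ means that it stops and declares $H_i$. The memories $R_k$ have arbitrary size and hold any classical records. This is the general model of~\cite[Section~4]{LHT}.

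A \emph{block strategy} is the following special case. It repeatedly chooses a length $m$, a state on $RA^m$ and a measurement on $RB^m$, on the basis of earlier outcomes, and uses the channel $m$ times in parallel. Unlike in~\cite{LHT}, the length may change from block to block.

Let $T$ be the number of channel uses, and let $\PP_i$ and $\E_i$ refer to $H_i$. The error probabilities are $\alpha=\PP_0(\text{declare }H_1)$ and $\beta=\PP_1(\text{declare }H_0)$. The \emph{expectation constraint} is $\max_i\E_i[T]\le n$. The \emph{probabilistic constraint} is $\max_i\PP_i(T>n)\le\eps$.

A \emph{protocol of length $m$} uses the channel exactly $m$ times, with arbitrary channels and memory in between, and outputs a state.

\subsection{Information Quantities}
Let $D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$, and put
\[
D_i=D^\infty(\cN_i\|\cN_{1-i})=\sup_{m\ge1}\ \sup_{\psi_{RA^m}}\frac1m D\big(\cN_i^{\otimes m}(\psi)\,\big\|\,\cN_{1-i}^{\otimes m}(\psi)\big).
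\]
Throughout the paper we assume that, for some $L\ge4$ and $d>0$,
\begin{equation}\label{eq:hyp}
e^{-L}\cN_1\le\cN_0\le e^{L}\cN_1\ \text{ in the completely positive order},\qquad D_0,D_1\ge d.
\end{equation}
Such numbers exist exactly when the channels are distinct and both max-divergences are finite. Note that $D_i\le L$.

Let $\Dl_m$ be the supremum of $D(p\|q)$, where $p$ and $q$ are the outcome distributions of one block of length $m$ under $H_0$ and $H_1$. Projective measurements suffice in this supremum~\cite{BFT}. Let $\Du_m$ be the supremum of $D(\rho\|\sigma)$, where $\rho$ and $\sigma$ are the output states of a protocol of length $m$ under $H_0$ and $H_1$. We use three known facts.
\begin{itemize}
\item[(F1)] $\Dl_m\le mD_0$ and $\Dl_m/m\to D_0$. This follows from data processing and the Hiai--Petz theorem~\cite{HP}; see the proof of~\cite[Theorem~3.2]{LHT}.
\item[(F2)] $D(\cN_0(\rho)\|\cN_1(\sigma))\le D(\rho\|\sigma)+D_0\Tr\rho$ for all $\rho,\sigma\ge0$ on $RA$. This is the chain rule of~\cite{FFRS}, after rescaling.
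\item[(F3)] Let $V:A\to BE$ be a minimal Stinespring isometry of $\cN_0$. There is an operator $G$ on $E$, with $\|G^{\pm1}\|\le e^{L/2}$, such that $GV$ is a Stinespring isometry of $\cN_1$. This is the Radon--Nikodym theorem of~\cite{BS}.
\end{itemize}
Let $\cS$ be the compact convex set of environment states $\Tr_B[V\rho V^\dagger]$. By minimality it contains a state of full rank.

\section{Main Results}\label{sec:main}

\subsection{Backoff for Block Strategies}

\begin{thm}\label{thm:sqrt}
Assume~\eqref{eq:hyp}. There is $C=C(L,d)$ such that for every $n\ge C$ some block strategy satisfies $\max_i\E_i[T]\le n$ and
\[
\log\frac1\alpha\ge nD_1-C\sqrt n,\qquad \log\frac1\beta\ge nD_0-C\sqrt n .
\]
For $0<\eps<1$ one can require in addition that $\max_i\PP_i(T>n)\le\eps$, with $C=C(L,d,\eps)$.
\end{thm}

Most of the work lies in finding good blocks. We obtain them from holomorphic functions. An \emph{admissible family} is a bounded holomorphic map $f$ from a strip $-\delta<\re z<\frac12+\delta$, $\delta>0$, to $E\otimes\cK$, where $\cK$ is a separable Hilbert space, such that for all real $t$
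\begin{itemize}
\item[(A1)] the marginal of $f(it)$ on $E$ belongs to $\cS$;
\item[(A2)] $\|Gf(\frac12+it)\|\le1$.
\end{itemize}
Condition (A1) implies $\|f(it)\|=\|Gf(it)\|=1$. The three-lines theorem then gives
\begin{equation}\label{eq:three}
\|f(z)\|\le e^{L\re z}\qquad(0\le\re z\le\tfrac12).
\end{equation}
The \emph{drift} of $f$ is the bounded, continuous, real function
\[
g(s)=\langle f(is),f'(is)\rangle=\tfrac12\,\partial_x\|f(x+is)\|^2\big|_{x=0}.
\]

Fix a smooth, real, even function $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. Let $\nu=|\hat\chi|^2$, where $\hat\chi$ is the unitary Fourier transform. Then $\nu$ is an even probability density with finite moments of all orders.

\begin{lem}\label{lem:block}
For every admissible family, every $m\ge1$ and every $w>0$,
\[
\Dl_m\ge m\int\nu(s)\,g(s/w)\,ds-w .
\]
In particular $g(s)\le D_0$ for all $s$.
\end{lem}

\begin{proof}
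Put $h(z)=(2\pi w)^{-1/2}\int e^{zx}\chi(x/w)\,dx$. This function is entire, decays rapidly on vertical strips, and satisfies $|h(it)|^2=w\nu(wt)$. Consider the unit vector
\[
\Psi:\ t\mapsto h(it)f(it)^{\otimes m}\quad\text{in }E^{\otimes m}\otimes L^2(\mathbb R;\cK^{\otimes m}).
\]
By (A1) and convexity, its marginal on $E^{\otimes m}$ equals that of $V^{\otimes m}\psi$ for some unit vector $\psi\in RA^m$. By uniqueness of purifications, there is an isometry $J$ defined on $RB^m$ with $JV^{\otimes m}\psi=\Psi$. Since $J$ does not act on the environment, $J(GV)^{\otimes m}\psi=G^{\otimes m}\Psi$.

The experimenter inputs $\psi$, applies $J$, and measures the variable $W$ that is Fourier conjugate to $t$, with kernel $e^{-itW}$. This is a measurement on $RB^m$ with real outcomes. Shifting the contour of the Fourier integral and using Plancherel's theorem gives
\begin{align*}
\E_1[e^{W}]&=\int|h(\tfrac12+it)|^2\,\|Gf(\tfrac12+it)\|^{2m}dt\le\int e^{wx}\chi(x)^2dx\le e^w,\\
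\E_0[e^{2bW}]&=\int|h(b+it)|^2\,\|f(b+it)\|^{2m}dt\qquad\text{for $b$ near $0$}.
\end{align*}
Differentiate the second identity at $b=0$. The factor $|h|^2$ contributes nothing because $\chi$ is even, so $\E_0[W]=m\int\nu(s)g(s/w)\,ds$. By the Donsker--Varadhan inequality, the relative entropy of the two laws of $W$ is at least $\E_0[W]-\log\E_1[e^W]$. It is at most $\Dl_m$, being a supremum over finite partitions of $\mathbb R$.

Letting $m\to\infty$ and then $w\to\infty$ gives $g(0)\le D_0$ by (F1). Vertical translates of $f$ are admissible, so the bound holds at every $s$.
\end{proof}

Our basic examples are
\begin{equation}\label{eq:basic}
f(z)=\omega^zV\sigma^{-z}\psi,\qquad \omega>0\text{ on }RB,\quad\sigma\ge\cN_1^\dagger(\omega)\text{ on }RA,\quad\|\psi\|=1 ,
\end{equation}
with $\cK=RB$. Conditions (A1) and (A2) are immediate, and the drift is
\[
g(s)=\big\langle\psi_s,\big(\cN_0^\dagger(\log\omega)-\log\sigma\big)\psi_s\big\rangle,\qquad\psi_s=\sigma^{-is}\psi .
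\]
The next lemma is due to Schmitt and Sutter~\cite[Lemmas~3.1 and~3.2]{SS}. We include the short argument.

\begin{lem}\label{lem:var}
The supremum $\Lambda$ of $g(0)$ over the families~\eqref{eq:basic} with $\sigma=\cN_1^\dagger(\omega)$ equals $D_0$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:block} gives $\Lambda\le D_0$. By definition, $\cN_0^\dagger(\log\omega)\le\log\cN_1^\dagger(\omega)+\Lambda$ for every $R$ and $\omega$. Applying this to one factor at a time gives the same inequality for $\cN_0^{\otimes m}$ and $\cN_1^{\otimes m}$, with $m\Lambda$. For a block with projective measurement $\{\Pi_y\}$ and distributions $p,q$, take $\omega=\sum_y(p_y/q_y)\Pi_y$, where $0/0=1$. Taking expectations in the input and using Jensen's inequality gives $D(p\|q)\le m\Lambda$. Now use (F1).
\end{proof}

A family with $g(0)$ close to $D_0$ may have a much smaller drift at nearby points, so Lemma~\ref{lem:block} does not yet give a rate. The following construction repairs this.

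\begin{lem}\label{lem:smooth}
For every family $f$ of the form~\eqref{eq:basic} and every $0<\tau\le1/L$, there is an admissible family whose drift satisfies
\[
\tilde g(s)\ge\frac{\|f(\tau+is)\|^2-1}{2\tau}-30L^2\tau\qquad\text{for all }s .
\]
\end{lem}

\begin{proof}
Write $f(z)=\sum_xe^{zx}a_x$, a finite sum over real numbers $x$. For $v\in\mathbb R$ put
\[
A_z(v)=\sum_{x\le v}e^{(z+\tau)(x-v)}a_x,\qquad \tilde f(z)(v)=\sqrt{2\tau}\,e^{z(v_+-2\tau)}A_z(v).
\]
The coefficient of $a_x$ in $\tilde f(z)(v)$ is $\sqrt{2\tau}\,e^{\tau(x-v)}e^{z(x-\min\{v,0\}-2\tau)}$, and $\min\{v,0\}$ is bounded on $v\ge x$. Hence $\tilde f$ is an entire function with values in $E\otimes\cK\otimes L^2(dv)$, bounded on vertical strips.

For $\re\zeta<\tau+\re z$ we have $\int e^{\zeta v}A_z(v)\,dv=f(\zeta)/(z+\tau-\zeta)$. So for $b<\tau+\re z$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int e^{2bv}|A_z(v)\rangle\langle A_z(v)|\,dv=\frac1{2\pi}\int\frac{|f(b+is)\rangle\langle f(b+is)|}{|z+\tau-b-is|^2}\,ds .
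\end{equation}
Take $z=it$ and $b=0$. Then~\eqref{eq:planch} says that the marginal of $\tilde f(it)$ on $E$ is a Poisson average of the marginals of $f(is)$, which proves (A1). Next take $z=\frac12+it$, and use $e^{v_+}\le1+e^v$ together with $b=0$ and $b=\frac12$. This proves (A2):
\[
\|G\tilde f(\tfrac12+it)\|^2\le2\tau e^{-2\tau}\Big(\frac1{1+2\tau}+\frac1{2\tau}\Big)\le1 .
\]

For $z=x+is$, the case $b=0$ also gives
\[
\|\tilde f(z)\|^2=e^{-4\tau x}\Big(\frac{\tau}{\tau+x}+2\tau\int_0^\infty(e^{2xv}-1)\|A_z(v)\|^2dv\Big).
\]
Therefore $\tilde g(s)=-2\tau-\frac1{2\tau}+2\tau\int_0^\infty v\|A_{is}(v)\|^2dv$. Put $r(v)=\sum_{x>v}e^{(\tau+is)x}a_x$, so that $\|A_{is}(v)\|=e^{-\tau v}\|f(\tau+is)-r(v)\|$. Since $\|f(\tau+is)\|\le e$ by~\eqref{eq:three}, expanding the square yields
\[
\tilde g(s)\ge\frac{\|f(\tau+is)\|^2-1}{2\tau}-2\tau-4e\tau\int_0^\infty v\|r(v)\|\,dv .
\]
On the line $\re\zeta=1/L$ we have $\int e^{\zeta v}r(v)\,dv=f(\tau+is+\zeta)/\zeta$, and the numerator has norm at most $e^2$. Thus $\int e^{2v/L}\|r(v)\|^2dv\le e^4L/2$. By Cauchy--Schwarz, $\int_0^\infty v\|r(v)\|\,dv\le e^2L^2/\sqrt8$. Finally, $2+\sqrt2\,e^3L^2\le30L^2$.
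\end{proof}

\begin{pr}\label{pr:key}
Assume~\eqref{eq:hyp}.
\begin{itemize}
\item[(i)] $\Dl_m\ge mD_0-CL\sqrt m$ for all $m\ge1$, with an absolute constant $C$.
\item[(ii)] For every strategy, every $k\ge0$ and every $0<\theta\le2/L$,
\begin{equation}\label{eq:tail}
\PP_0(T\le k)\le\alpha+\beta^{\theta}\exp\big(k\theta D_0+15kL^2\theta^2\big).
\end{equation}
\end{itemize}
\end{pr}

\begin{proof}
By Lemmas~\ref{lem:block} and~\ref{lem:smooth}, every family~\eqref{eq:basic} satisfies
\begin{equation}\label{eq:growth}
\|f(x+is)\|^2\le1+2xD_0+60L^2x^2\qquad(0\le x\le1/L).
\end{equation}

(i) Let $\tau=1/(L\sqrt m)$. By Lemma~\ref{lem:var}, choose a family~\eqref{eq:basic} with $g(0)\ge D_0-\tau$. Fix $s$ and put $r=\tau+s^2/\tau$. We claim that
\begin{equation}\label{eq:inside}
\|f(\tau+is)\|^2\ge1+2\tau D_0-732L^2r^2 .
\end{equation}
If $r>1/(2L)$, the right side is negative. Otherwise consider
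\[
F(z)=e^{-z(D_0+60L^2r)}\langle f(0),f(z)\rangle .
\]
By~\eqref{eq:growth}, $|F|\le1$ on the disc $|z-r|<r$. Also $F(0)=1$, and $a=-F'(0)$ lies in $(0,61L^2r]$. The variable $\zeta=1/z-1/(2r)$ maps the disc onto the right half-plane. There $H=1/(1-F)$ has positive real part and $H(\zeta)/\zeta\to1/a$ at infinity. The Herglotz representation gives $\re H(\zeta)\ge\re\zeta/a$. At $z=\tau+is$ we have $\re\zeta=1/(2r)$, so $|1-F(z)|\le122L^2r^2$. Hence
\[
\|f(z)\|^2\ge(1+2\tau D_0)|F(z)|^2\ge(1+2\tau D_0)(1-244L^2r^2),
\]
which implies~\eqref{eq:inside} because $\tau D_0\le1$.

Lemma~\ref{lem:smooth} now provides a family with $\tilde g(s)\ge D_0-396L^2\tau(1+s^2/\tau^2)^2$. Apply Lemma~\ref{lem:block} to it with $w=1/\tau$.

(ii) Take $x=\theta/2$, $s=0$ and $\sigma=\cN_1^\dagger(\omega)$ in~\eqref{eq:growth}. Since $\psi$ is arbitrary,
\begin{equation}\label{eq:op}
\cN_0^\dagger(\omega^\theta)\le e^{\theta D_0+15L^2\theta^2}\,\cN_1^\dagger(\omega)^\theta .
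\end{equation}
By continuity this holds for all $\omega\ge0$. Every channel $\mathcal P$ satisfies $\mathcal P^\dagger(\omega^\theta)\le\mathcal P^\dagger(\omega)^\theta$, by the operator Jensen inequality.

The first $k$ rounds of a strategy form a protocol of length $k$, if dummy inputs are used after stopping. The event that $H_0$ has been declared by then is given by a projector $\omega=\omega^\theta$. Propagating it backwards with the last two inequalities shows that its probabilities under $H_0$ and $H_1$ satisfy $p\le e^{k\theta D_0+15kL^2\theta^2}q^\theta$. Since $q\le\beta$ and $\PP_0(T\le k)\le\alpha+p$, we obtain~\eqref{eq:tail}.
\end{proof}

Next we assemble blocks into a sequential strategy. The blocks shrink as the log-likelihood ratio approaches its threshold, so the overshoot is bounded.

\begin{lem}\label{lem:seq}
Let $\gamma\in\{\frac13,\frac12\}$. Suppose that $\Dl_m>mD_0-Km^\gamma$ for all $m\ge1$, and that the same holds with the channels exchanged. Then there is $C=C(K,L,d)$ such that for every $n\ge C$ some block strategy satisfies $\max_i\E_i[T]\le n$, $\log\frac1\alpha\ge nD_1-Cn^\gamma$ and $\log\frac1\beta\ge nD_0-Cn^\gamma$.
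\end{lem}

\begin{proof}
For each $i$ and $m$, fix a block of length $m$ whose log-likelihood ratio in favour of $H_i$ has mean at least $mD_i-Km^\gamma$ under $H_i$. By~\eqref{eq:hyp}, this ratio has absolute value at most $mL$. Choose an integer $m_0\ge\max\{3,2/d\}$ such that $Km^\gamma\le md/2$ for $m\ge m_0$.

\emph{Verifying $H_i$.} Fix a threshold $0<B_i\le nD_i$. Let $S$ be the sum of the log-likelihood ratios observed in this phase, and put $u=(B_i-S)/L+m_0+1$. While $S<B_i$, run the block of length $m=\lfloor u\rfloor-1$. Then $m\ge\max\{m_0,u/2\}$, and the next value $u'$ is at least $1$.

Let $\Phi(u)=Lu+K'u^\gamma$ with $K'=12LK/d$. Under $H_i$, the conditional mean $\mu$ of the increment of $S$ is at least $md/2\ge ud/4$. By concavity of $\Phi$,
\[
\E_i[\Phi(u')\mid\text{past}]\le\Phi(u)-\mu-K'\gamma u^{\gamma-1}\mu/L\le\Phi(u)-\mu-Ku^\gamma\le\Phi(u)-mD_i .
\]
Since $\Phi\ge0$, summing over the blocks shows that the length $T_i$ of the phase satisfies
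\begin{equation}\label{eq:verify}
D_i\,\E_i[T_i]\le\Phi(B_i/L+m_0+1)\le B_i+Cn^\gamma .
\end{equation}
Under $H_{1-i}$ the process $e^S$ is a martingale, so the threshold is reached with probability at most $e^{-B_i}$.

\emph{The full strategy.} An attempt begins with a guess. Repeat the block of length $m_0$ for $H_0$, and compare the average log-likelihood ratio with $\frac12$. Its mean is at least $1$ under $H_0$ and at most $0$ under $H_1$. By Hoeffding's inequality, $k=O(\log n)$ uses give a guess $i$ that is wrong with probability at most $n^{-2}$. Then verify $H_i$, and declare $H_i$ if the threshold is reached. If the verification is about to exceed $n^2$ uses, abandon it and start a new attempt.

By~\eqref{eq:verify} we can take $B_i=nD_i-Cn^\gamma$ with $\E_i[T_i]\le n-k-3$. Under either hypothesis, an attempt then has mean length at most $n-2$. By Markov's inequality it is abandoned with probability at most $1/n+1/n^2\le2/n$. Hence $\E_i[T]\le(n-2)/(1-2/n)=n$. For $n\ge4$ the mean number of attempts is at most $2$, so $H_i$ is declared wrongly with probability at most $2e^{-B_i}$.
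\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Condition~\eqref{eq:hyp} is symmetric in the two channels. The first assertion therefore follows from Proposition~\ref{pr:key}(i) and Lemma~\ref{lem:seq}.

For the second, use the strategy built for $n'=n-\lceil C'\sqrt n\,\rceil$. With $\theta=1/(L\sqrt{n'})$, inequality~\eqref{eq:tail} gives $\PP_0(T\le k)\le\alpha+Ce^{-\theta d(n'-k)}$ for $k\le n'$. Summing over $k$ gives $\E_0[(n'-T)_+]\le C\sqrt n$, with $C$ independent of $C'$. Since $\E_0[T]\le n'$, also $\E_0[(T-n')_+]\le C\sqrt n$. So $\PP_0(T>n)\le C/C'\le\eps$ when $C'$ is large. The same argument applies under $H_1$.
\end{proof}

\subsection{Backoff for Faithful Channels}

In this subsection constants may depend on the two channels.

\begin{thm}\label{thm:cube}
Let $\cN_0\ne\cN_1$ be faithful. There is $C=C(\cN_0,\cN_1)$ such that for every $n\ge C$ some block strategy satisfies $\max_i\E_i[T]\le n$ and
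\[
\log\frac1\alpha\ge nD_1-Cn^{1/3},\qquad \log\frac1\beta\ge nD_0-Cn^{1/3}.
\]
\end{thm}

We will construct nearly optimal families with $g''(0)\ge-C$. The next lemma says that a nearly optimal family cannot move into new directions of $\cK$.

\begin{lem}\label{lem:blaschke}
There are $x_0,C>0$ with the following property. If $f$ is admissible, $g(0)\ge D_0-\eta$ with $\eta>0$, and $0\le P\le1$ is an operator on $\cK$, then
\[
\|P^{1/2}f(x)\|\le2\|P^{1/2}f(0)\|+C\sqrt\eta\qquad(0<x\le x_0).
\]
\end{lem}

\begin{proof}
By~\eqref{eq:three} we may assume $\eta\le\frac12$. Let $\xi$ purify a full-rank element of $\cS$. The family $\hat f=\sqrt{1-\eta}\,f\oplus\sqrt\eta\,\xi$, with the direct sum taken in the factor $\cK$, is admissible. Its drift at $0$ is at least $D_0-(1+L)\eta$.

Fix $0<x\le\frac14$. Let $\Pi$ project onto the kernel of the marginal of $\hat f(x)$ on the enlarged space $\cK$. The function $b(z)=\sin\pi(x+z)/\sin\pi(x-z)$ has modulus one on $\re z=0$ and on $\re z=\frac12$. Since $\Pi\hat f(x)=0$, the family $(1-\Pi)\hat f+b\,\Pi\hat f$ has no pole at $x$, and it is admissible. Its drift at $0$ exceeds that of $\hat f$ by $2\pi\cot(\pi x)\|\Pi\hat f(0)\|^2$. Lemma~\ref{lem:block} therefore gives $\|\Pi\hat f(0)\|^2\le Cx\eta$.

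By the Schmidt decomposition of $\hat f(x)$, there is an operator $S$ on $E$ with $(1-\Pi)\hat f(0)=S\hat f(x)$. Thus
\[
(1-\eta)\|f(0)-Sf(x)\|^2+\eta\|(1-S)\xi\|^2\le Cx\eta .
\]
The second term shows that $\|1-S\|\le\frac12$ if $x_0$ is small enough. The first shows that $\|f(0)-Sf(x)\|\le C\sqrt\eta$. The claim follows because $S$ commutes with $P$ and $\|S^{-1}\|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Distinct faithful channels satisfy~\eqref{eq:hyp}. By Lemma~\ref{lem:seq} and symmetry, it suffices to show that $\Dl_m\ge mD_0-Cm^{1/3}$ for $m\ge2$.

Let $J=\lceil\log_2m\rceil$. Choose a family~\eqref{eq:basic} with $\sigma=\cN_1^\dagger(\omega)$ and $g(0)\ge D_0-2^{-J}$. Put $\omega_R=\Tr_B\omega$. As $\cN_1$ is faithful, it lies between two positive multiples of $\rho\mapsto(\Tr\rho)1_B$ in the completely positive order. Hence $c_0\omega_R\le\sigma\le C\omega_R$, with $c_0$ and $C$ independent of $R$ and $\omega$. For $1\le j\le J$ define
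\[
\omega_j=\omega+2^{-j}\omega_R,\qquad\sigma_j=e^{2^{-j}/c_0}\sigma\ge\cN_1^\dagger(\omega_j),\qquad f_j(z)=\omega_j^zV\sigma_j^{-z}\psi .
\]
By operator monotonicity of the logarithm, the drift $g_j$ of $f_j$ satisfies $g_j(0)\ge D_0-C2^{-j}$.

Since $V^\dagger\omega_j^{-1}V\le2^j\omega_R^{-1}\le C2^j\sigma^{-1}$, we have $\|f_j(z)\|^2\le C2^j$ on $\re z=-\frac12$. By the three-lines theorem, $\|f_j(z)\|\le e^{Cj|\re z|}$ for $|\re z|\le\frac12$. Cauchy's estimates then give
\begin{equation}\label{eq:cauchy}
\|f_j''(z)\|\le Cj^2\ \ \big(|\re z|\le\tfrac1{4j}\big),\qquad|g_j''|\le Cj^3,\qquad|g_j'''|\le Cj^4 .
\end{equation}

We claim that $g_J''(0)\ge-C$, uniformly in $J$. Fix $2\le j\le J$ and write $\eta=2^{-j}$. Up to an additive constant, $g_{j-1}-g_j$ is the nonnegative function
\[
\Delta(s)=\big\langle V\psi_s,(\log\omega_{j-1}-\log\omega_j)V\psi_s\big\rangle .
\]
Consider
\[
P=\frac{d}{du}\log(\omega_j+u\eta\,\omega_R)\Big|_{u=0}=\int\frac{\pi}{2\cosh^2\pi t}\;\omega_j^{-\frac12-it}\,\eta\,\omega_R\,\omega_j^{-\frac12+it}\,dt ,
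\]
where the identity is checked in an eigenbasis of $\omega_j$ (see~\cite{SBT}). The integral shows that $0\le P\le1$ and $\omega_j^{is}P\omega_j^{-is}\le e^{2\pi|s|}P$. Operator concavity gives $\log\omega_{j-1}-\log\omega_j\le P\le\log\omega_j-\log\omega$. Therefore
\[
\Delta(s)\le e^{2\pi|s|}\|P^{1/2}f_j(is)\|^2,\qquad\|P^{1/2}f_j(0)\|^2\le g_j(0)+\eta/c_0-g(0)\le C\eta .
\]
Let $s=c\,2^{-j/3}$, with $c$ so small that $s\le\min\{x_0,1/(4j)\}$ for all $j$. Lemma~\ref{lem:blaschke} gives $\|P^{1/2}f_j(s)\|\le C\sqrt\eta$. By~\eqref{eq:cauchy},
\[
f_j(\pm is)=f_j(0)\pm i\big(f_j(s)-f_j(0)\big)+O(j^2s^2).
\]
So $\Delta(\pm s)\le C(\eta+j^4s^4)$. Since $\Delta(0)\ge0$, Taylor's formula gives
\[
g_{j-1}''(0)-g_j''(0)=\Delta''(0)\le\frac{\Delta(s)+\Delta(-s)}{s^2}+Cj^4s\le Cj^42^{-j/3}.
\]
These bounds are summable in $j$, and $|g_1''(0)|\le C$. This proves the claim.

Consequently $g_J(s)\ge D_0-C/m+g_J'(0)s-Cs^2-CJ^4|s|^3$ for all $s$. Apply Lemma~\ref{lem:block} with $w=m^{1/3}$. The linear term vanishes because $\nu$ is even, and we obtain $\Dl_m\ge mD_0-C(m^{1/3}+J^4)$, as required.
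\end{proof}

\section{Results for General Discrimination Strategies}\label{sec:general}

We first record converse bounds that hold for every pair of channels satisfying~\eqref{eq:hyp}.

\begin{pr}\label{pr:conv}
Assume~\eqref{eq:hyp}, and consider any strategy.
\begin{itemize}
\item[(i)] If $\E_0[T]\le n$, then $(1-\alpha)\log\frac1\beta\le nD_0+\log2$.
\item[(ii)] If $\PP_0(T>n)\le\eps<1$ and $\alpha\le\frac{1-\eps}2$, then $\log\frac1\beta\le nD_0+\big(15+\log\frac2{1-\eps}\big)L\sqrt n$.
\item[(iii)] If $n\ge2$, $\E_0[T]\le n$ and $\alpha\le1/n$, then with $m=\lfloor n/2\rfloor$ and $C=C(L,d)$,
\[
\log\frac1\beta\le\max\Big\{\tfrac34nD_0,\ nD_0-(mD_0-\Du_m)+C\Big\}.
\]
\end{itemize}
The same statements hold with the hypotheses exchanged.
\end{pr}

\begin{proof}
Let $\rho_k$ and $\sigma_k$ be the experimenter's states after $k$ rounds under $H_0$ and $H_1$, including a classical flag with values $0,1,*$. Only the part with flag $*$ enters the next channel use. By (F2) and data processing,
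\[
D(\rho_{k+1}\|\sigma_{k+1})\le D(\rho_k\|\sigma_k)+D_0\,\PP_0(T>k).
\]
Also $D(\rho_m\|\sigma_m)\le\Du_m$, where $\Du_0=0$. Sum over $k\ge m$, measure whether the flag is $0$, and let $k\to\infty$. This gives, for every $m\ge0$,
\begin{equation}\label{eq:wald}
(1-\alpha)\log\frac1\beta-\log2\le\Du_m+D_0\,\E_0[(T-m)_+].
\end{equation}
Part (i) is the case $m=0$. Part (ii) is~\eqref{eq:tail} with $k=n$ and $\theta=1/(L\sqrt n)$.

For (iii), suppose that $\log\frac1\beta>\frac34nD_0$. Then~\eqref{eq:tail} with $\theta=d/(60L^2)$ gives $\PP_0(T\le m)\le1/n+e^{-\theta dn/8}$. Hence $\E_0[(T-m)_+]\le n-m+C$. Insert this in~\eqref{eq:wald}, and note that $\alpha\log\frac1\beta\le C$ by (i).
\end{proof}

Parts (i) and (ii), with Theorem~\ref{thm:sqrt}, give a quantitative form of the conjecture of~\cite{LHT}. Part (iii) reduces lower bounds on the backoff to upper bounds on $\Du_m$. We obtain these by interpolating between dilations of the two channels.

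Let $V(z):A\to BE$ be entire and bounded on vertical strips, where $E$ is now any finite-dimensional space. Suppose that $V(0)$ is a Stinespring isometry of $\cN_0$, and that each $V(\frac12+it)$ is one of $\cN_1$. Consider a protocol of length $m$. By data processing, we may assume that it starts in a pure state, applies isometries and discards nothing. Let $\Psi(z)$ be the final vector when every use is replaced by $V(z)$. Let $\psi_k$ be the vector just before use $k$ when $z=0$. Finally, let $\Omega_t$ be the marginal of $\Psi(it)$ on $E^{\otimes m}$, and put $\mathsf F(t)=\|\Omega_0^{1/2}\Omega_t^{1/2}\|_1$.

\begin{lem}\label{lem:interp}
Suppose that $u(t)\ge\log\big(\mathsf F(t)\mathsf F(-t)\big)$ for $t>0$, and that the integral below converges absolutely. Then the output states $\rho,\sigma$ of the protocol satisfy
\[
D(\rho\|\sigma)\le-\sum_{k=1}^m\re\big\langle\psi_k,V(0)^\dagger V'(0)\psi_k\big\rangle+\int_0^\infty\frac{\pi\,u(t)}{\sinh^2\pi t}\,dt .
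\]
\end{lem}

\begin{proof}
The states $\rho$ and $\sigma$ have the same support by~\eqref{eq:hyp}. Taking powers on this support, put $F(z)=\langle\Psi(0),\rho^z\sigma^{-z}\Psi(z)\rangle$. Then $F(0)=1$ and
\[
F'(0)=D(\rho\|\sigma)+\sum_k\big\langle\psi_k,V(0)^\dagger V'(0)\psi_k\big\rangle .
\]
Since $\Psi(\frac12+it)$ purifies $\sigma$, we have $|F(\frac12+it)|\le1$. By Uhlmann's theorem, $|F(it)|\le\mathsf F(t)$. The Poisson inequality for the subharmonic function $\log|F|$ on the strip~\cite{Hirschman} now gives
\[
\log|F(x)|\le\int_0^\infty\frac{\sin2\pi x}{\cosh2\pi t-\cos2\pi x}\,u(t)\,dt\qquad(0<x<\tfrac12).
\]
The kernel divided by $x$ is at most $\pi/\sinh^2\pi t$ and tends to it as $x\to0$. Divide by $x$ and use dominated convergence.
\end{proof}

\subsection{The Square Root Is Optimal as a Uniform Bound}

In the rest of this section all constants are absolute. Let $X,Y,Z$ be the Pauli matrices. For $0<\tau<1$, define channels from one qubit to two qubits by
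\begin{equation}\label{eq:tilt}
\begin{gathered}
\cN_i(\xi)=K(\xi\otimes\rho_i)K,\qquad K=(1+\tau Z\otimes Y)^{1/2},\\
\rho_0=\tfrac12+\tfrac14X,\qquad\rho_1=\tfrac12+\tfrac14Z .
\end{gathered}
\end{equation}
They preserve the trace because $\Tr[\rho_iY]=0$. Put $\kappa=\log3$. Then $\rho_i\le3\rho_{1-i}$, $\log\rho_0-\log\rho_1=\frac\kappa2(X-Z)$, and $D(\rho_i\|\rho_{1-i})=\kappa/4>1/4$. So~\eqref{eq:hyp} holds with $L=4$ and $d=1/4$ for all small $\tau$.

\begin{thm}\label{thm:sqrtlow}
There are $c,\eta>0$ such that, for all large $n$ and for the channels~\eqref{eq:tilt} with $\tau=\eta/\sqrt n$, every strategy with $\E_0[T]\le n$ and $\alpha\le1/n$ satisfies
\[
\log\frac1\beta\le nD_0-c\sqrt n .
\]
\end{thm}

\begin{proof}
We show that for small $\tau$ and all $m\le\tau^{-2}$,
\begin{align}
D_0&\ge\frac\kappa4+\frac{\kappa\tau}{2\pi}\log\frac1\tau-C\tau,\label{eq:tiltlow}\\
\frac{\Du_m}m&\le\frac\kappa4+\frac{\kappa\tau}{2\pi}\log\sqrt m+C\tau .\label{eq:tiltup}
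\end{align}
With $m=\lfloor n/2\rfloor$ and $\eta$ small enough, these give $mD_0-\Du_m\ge m\tau$. The theorem then follows from Proposition~\ref{pr:conv}(iii).

We identify a vector of the second output qubit and a qubit $E$ with a $2\times2$ matrix whose column index belongs to $E$. Put
\[
V(z)\psi=K\big(\psi\otimes\rho_1^z\rho_0^{1/2-z}\big).
\]
In (F3) we may take $V=V(0)$, and let $G$ be right multiplication by $\rho_0^{-1/2}\rho_1^{1/2}$. A matrix $f$ has its marginal in $\cS$ exactly when $f^\dagger f=\rho_0^{1/2}(1+aY)\rho_0^{1/2}$ for some real $a$ with $|a|\le\tau$.

\emph{Proof of~\eqref{eq:tiltlow}.} Define
\[
\lambda(z)=\frac{i\tau}\pi\log\frac{z+\tau}{z+1},\qquad\ell(t)=2\re\lambda(it)=-\frac{2\tau}\pi\Big(\arctan\frac t\tau-\arctan t\Big).
\]
Then $|\ell(t)|\le\min\{|t|,\tau\}$, and $|\lambda|\le\tau/2$ on $\re z=\frac12$. For $\re z>0$ let
\[
\mu(z)=-\frac1{2\pi}\int\frac{\log\cosh\ell(t)}{z-it}\,dt .
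\]
On $|\im t|\le\tau/2$ the numerator is holomorphic, bounded and $O(|t|^{-2})$. By shifting the contour, $\mu$ extends to a bounded holomorphic function on $\re z>-\tau/4$. The Poisson formula gives $\re\mu\le0$ on the right half-plane, $2\re\mu(it)=-\log\cosh\ell(t)$, and
\[
\re\mu'(0)=-\frac1{2\pi}\int\frac{\log\cosh\ell(t)}{t^2}\,dt\ge-\tau .
\]
Consider
\[
f(z)=e^{\mu(z)-2\tau z}\,\rho_0^z\rho_1^{-z}\,e^{\lambda(z)Y}\rho_0^{1/2}.
\]
We have $f(it)^\dagger f(it)=\rho_0^{1/2}(1+Y\tanh\ell(t))\rho_0^{1/2}$, which gives (A1). On $\re z=\frac12$,
\[
\|Gf(z)\|\le e^{-\tau}\big\|\rho_1^{-1/2}e^{\lambda Y}\rho_1^{1/2}\big\|_\infty\le e^{-\tau+\sqrt3|\lambda|}\le1,
\]
which gives (A2). Now $\lambda(0)=-i\vartheta$ with $\vartheta=\frac\tau\pi\log\frac1\tau$. Using $\Tr[\rho_0Y]=0$, we find
\begin{align*}
g(0)&=\tfrac\kappa2\Tr\big[e^{-i\vartheta Y}\rho_0e^{i\vartheta Y}(X-Z)\big]+\re\mu'(0)-2\tau\\
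&\ge\tfrac\kappa4(\cos2\vartheta+\sin2\vartheta)-3\tau .
\end{align*}
Since $\vartheta^2=O(\tau)$, Lemma~\ref{lem:block} gives~\eqref{eq:tiltlow}.

\emph{Proof of~\eqref{eq:tiltup}.} We apply Lemma~\ref{lem:interp} to $V(z)$, using $\mathsf F(t)\le\|\Psi(it)\|$. Direct calculation gives
\begin{equation}\label{eq:tiltV}
\begin{aligned}
V(it)^\dagger V(it)&=1-\tfrac\tau2\sin(\kappa t)\,Z,\\
V(0)^\dagger V(z)&=1-\tfrac\kappa4z+O(|z|^2+\tau|z|)\qquad(|z|\le1).
\end{aligned}
\end{equation}
The first term in the lemma is therefore at most $m\kappa/4+Cm\tau$. For $t\ge m^{-1/2}$, the first identity lets us take $u(t)=\kappa m\tau t/2$. This range contributes at most $\frac{\kappa m\tau}{2\pi}\log\sqrt m+Cm\tau$.

Now let $|t|\le m^{-1/2}$, and let $\psi_k(t)$ be the vector before use $k$ when every use is replaced by $e^{i\kappa t/4}V(it)$. Applying~\eqref{eq:tiltV} one use at a time gives
\[
\|\psi_k(t)\|^2=1+O(m\tau|t|),\qquad\langle\psi_k,\psi_k(t)\rangle=1+O(mt^2+m\tau|t|).
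\]
As $\tau\le m^{-1/2}$, it follows that $\|\psi_k(t)-\psi_k\|\le Cm^{1/4}|t|^{1/2}$. Moreover,
\[
\|\Psi(it)\|^2-1=-\frac\tau2\sin(\kappa t)\sum_k\langle\psi_k(t),Z\psi_k(t)\rangle .
\]
If $\psi_k(t)$ is replaced by $\psi_k$, the right side becomes odd in $t$. Adding the identities for $t$ and $-t$, and using $\log x\le x-1$, we see that we can take $u(t)=Cm^{5/4}\tau t^{3/2}$ for $0<t<m^{-1/2}$. This range contributes at most $Cm\tau$, which proves~\eqref{eq:tiltup}.
\end{proof}

\subsection{The Cube Root Is Attained by a Fixed Faithful Pair}

On a qubit, let $\Gamma=|1\rangle\langle1|$ and $\Pi=|-\rangle\langle-|$, where $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. In this subsection $\kappa=\log(1+\sqrt2)$. For $y=\pm1$ put
\begin{equation}\label{eq:meas}
P_y=\frac12+\frac y4(\sqrt2-\Gamma),\qquad N_y=P_y-\frac y4\,\Pi,\qquad M_y=e^{-\kappa(2y+\Gamma)}P_y .
\end{equation}
These matrices are positive definite. Clearly $\sum_yN_y=1$, and $e^{-2\kappa y}=3-2\sqrt2\,y$ gives $\sum_yM_y=1$. Let $\cN_0$ and $\cN_1$ perform the measurements $\{N_y\}$ and $\{M_y\}$ and output $y$. Both channels are faithful.

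\begin{thm}\label{thm:cubelow}
For these channels $D_0=\sqrt2\,\kappa$. There is $c>0$ such that, for all large $n$, every strategy with $\E_0[T]\le n$ and $\alpha\le1/n$ satisfies
\[
\log\frac1\beta\le nD_0-cn^{1/3}.
\]
\end{thm}

\begin{proof}
By Proposition~\ref{pr:conv}(iii), it suffices to compute $D_0$ and to show that $\Du_m\le mD_0-cm^{1/3}$ for large $m$. We will see that inputs other than $|+\rangle$ reduce the first term in Lemma~\ref{lem:interp}, while inputs close to $|+\rangle$ reduce the second.

\emph{Step 1: the interpolation.} Write $P_y=Q_y^\dagger Q_y$, where $Q_y$ is upper triangular in the basis $|+\rangle,|-\rangle$ and has positive diagonal. Then $\Pi Q_y=\sqrt{q_y}\,\Pi$ with $q_y=\det P_y/\langle+|P_y|+\rangle$. Numerically, $q_1=0.707\ldots$ and $q_{-1}=0.213\ldots$. Put $r_y=1-y/(4q_y)>0$ and
\[
K_y(z)=r_y^{(1/2-z)\Pi}\,Q_y\,e^{-\kappa z(2y+\Gamma)},\qquad V(z)\psi=\sum_y|y\rangle_B\otimes|y\rangle\otimes K_y(z)\psi .
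\]
The environment consists of a copy of $y$ and a qubit. One checks that
\[
K_y(it)^\dagger K_y(it)=e^{i\kappa t\Gamma}N_ye^{-i\kappa t\Gamma}=:N_y(t),\qquad K_y(\tfrac12+it)^\dagger K_y(\tfrac12+it)=M_y .
\]
So Lemma~\ref{lem:interp} applies, and $\mathsf F\le1$. Since $\sum_yN_y(2y+\Gamma)=\sqrt2-\Pi$,
\[
V(0)^\dagger V'(0)=-\sqrt2\,\kappa+\Big(\kappa-\sum_yq_yr_y\log r_y\Big)\Pi .
\]
By $\log r\le r-1$, the last sum is at most $\sum_y1/(16q_y)<5/8$. The bracket therefore exceeds $1/4$. With $b=\sum_k\|\Pi\psi_k\|^2$, the lemma reads
\begin{equation}\label{eq:deficit}
D(\rho\|\sigma)\le\sqrt2\,\kappa m-\frac b4+\int_0^\infty\frac{\pi\,u(t)}{\sinh^2\pi t}\,dt .
\end{equation}
Taking $u=0$ shows that $D_0\le\sqrt2\,\kappa$. Conversely, the family~\eqref{eq:basic} with $\omega=\sum_ye^{2\kappa y}|y\rangle\langle y|$, $\sigma=e^{-\kappa\Gamma}$ and $\psi=|+\rangle$ has $g(0)=\sqrt2\,\kappa$. Hence $D_0=\sqrt2\,\kappa$.

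We claim that there are $\gamma,\delta\in(0,1)$ such that, for large $m$,
\begin{equation}\label{eq:claim}
b\le\delta m^{1/3}\quad\Longrightarrow\quad\mathsf F(t)\le\sqrt3/2\ \text{ for }\gamma m^{-1/3}\le t\le2\gamma m^{-1/3}.
\end{equation}
This suffices. If $b>\delta m^{1/3}$, use~\eqref{eq:deficit} with $u=0$. Otherwise take $u=\log(\sqrt3/2)$ on this interval and $u=0$ elsewhere, so that the integral is at most $-cm^{1/3}$. For the rest of the proof, $b$ and $t$ are as in~\eqref{eq:claim}.

\emph{Step 2: a dilation close to $V(0)$.} Write $K_y=K_y(0)$. Since $P_y$ commutes with $\Gamma$,
\[
N_y(t)=N_y+y\Delta,\qquad\Delta=\tfrac14\big(\Pi-e^{i\kappa t\Gamma}\Pi e^{-i\kappa t\Gamma}\big).
\]
Here $\Delta=O(t)$, and its diagonal entries in the basis $|\pm\rangle$ are $O(t^2)$. So $\Delta=H+H^\dagger$ for an upper triangular $H$ with $H=O(t)$ and $H|+\rangle=O(t^2)$. Put
\[
R_y=H^\dagger N_y^{-1}H,\qquad\hat K_y=K_y+(K_y^\dagger)^{-1}\big(yH-\tfrac12R_y\big).
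\]
Then $\hat K_y^\dagger\hat K_y=N_y(t)+O(t^3)$. Therefore $\tilde K_y=\hat K_y(\hat K_y^\dagger\hat K_y)^{-1/2}N_y(t)^{1/2}$ equals $\hat K_y+O(t^3)$ and satisfies $\tilde K_y^\dagger\tilde K_y=N_y(t)$. Since $\langle+|R_y=O(t^3)$, we get
\begin{equation}\label{eq:align}
\sum_yK_y^\dagger\tilde K_y=1+\Pi\,O(t^2)+O(t^3),\qquad\tilde K_y|+\rangle=K_y|+\rangle+O(t^2).
\end{equation}
Let $\tilde\Psi$ be the final unit vector when $\tilde K_y$ replaces $K_y$ in every use. Telescoping over the uses and applying Cauchy--Schwarz gives
\[
|1-\langle\Psi(0),\tilde\Psi\rangle|\le Ct^2\sum_k\|\Pi\psi_k\|+Cmt^3\le C\big(t^2\sqrt{mb}+mt^3\big)\le C\gamma^2 .
\]
Fix $\gamma$ so small that the trace distance between $\Psi(0)$ and $\tilde\Psi$ is at most $1/10$.

\emph{Step 3: a test on the environment.} Measure $\Pi$ on the qubit of each environment, and let $S$ count the positive outcomes. Since $\sum_yK_y^\dagger\Pi K_y=(q_1+q_{-1})\Pi\le\Pi$, the mean of $S$ in $\Psi(0)$ is at most $b$. We show that $S$ is much larger in $\Psi(it)$.

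There are unitaries $U_y$ with $K_y(it)=U_y\tilde K_y$. Let $S'$ be the count obtained by reading the copy of $y$ and then measuring $\Pi_y=U_y^\dagger\Pi U_y$. The law of $S$ in $\Psi(it)$ equals that of $S'$ in $\tilde\Psi$. It is therefore within $1/10$, in total variation, of the law of $S'$ in $\Psi(0)$. By~\eqref{eq:align},
\[
\|\Pi_yK_y|+\rangle\|=\|\Pi K_y(it)|+\rangle\|+O(t^2)=\sqrt{q_yr_y}\,\sin(\kappa t/2)+O(t^2).
\]
Using $\|v+v'\|^2\ge\frac12\|v\|^2-\|v'\|^2$, we obtain $\sum_yK_y^\dagger\Pi_yK_y\ge c_1t^2-2\Pi$ for a constant $c_1>0$ and all small $t$.

In $\Psi(0)$ we may measure each environment as soon as it is produced. Condition on the outcomes before use $k$. Let $p_k$ be the conditional probability that use $k$ contributes to $S'$, and let $b_k$ be the conditional expectation of $\Pi$ in its input. Then $p_k\ge c_1t^2-2b_k$ and $\E\sum_kb_k=b$. Put $a=c_1mt^2/2$, so that $a\ge c_1\gamma^2m^{1/3}/2$. By Markov's inequality, $\sum_kp_k\ge a$ except with probability at most $2b/a$. Successive conditioning gives $\E\exp\big((1-e^{-1})\sum_kp_k-S'\big)\le1$. Hence, in $\Psi(0)$,
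\[
\PP(S'\le a/2)\le2b/a+e^{-a/10},\qquad\PP(S\le a/2)\ge1-2b/a .
\]
Choose $\delta$ so small that $b/a\le1/20$. For large $m$, the event $S\le a/2$ then has probability at least $9/10$ in $\Psi(0)$ and at most $3/10$ in $\Psi(it)$. So $\Omega_0$ and $\Omega_t$ have trace distance at least $1/2$, and $\mathsf F(t)\le\sqrt3/2$ by the Fuchs--van de Graaf inequality. This proves~\eqref{eq:claim}.
\end{proof}

\section{Conclusion and Discussion}

We have determined two worst-case orders for the backoff under the expectation constraint. Uniformly over pairs satisfying~\eqref{eq:hyp}, with $L\ge4$ and $d\le1/4$ fixed, the order is $\sqrt n$. Among fixed faithful pairs, the largest order is $n^{1/3}$. In both cases block strategies achieve the optimal order, so quantum memory between blocks does not improve the worst case.

The two statements are compatible because the channels in Theorem~\ref{thm:sqrtlow} depend on $n$. For fixed pairs that are not faithful, our results place the largest possible exponent of the backoff between $1/3$ and $1/2$, and we do not know its value. We also do not determine the backoff of each individual pair, or the leading constants. It would be interesting to characterize the pairs for which the backoff stays bounded, as it does for Wald's test.

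\end{document}
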